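# Streaming Space Complexity of Hypothesis Testing on Random Frequency Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the frequency vector of a turnstile stream is a statistical sample. Its $n$ coordinates are drawn independently, all from $P$ or all from $Q$, but each arrives in pieces chosen by an adversary. How much memory does it take to decide which distribution was used? We answer this for every pair of symmetric distributions on $\{-M,\dots,M\}$, up to polylogarithmic factors in the memory and the sample size.

The pair determines a metric on the integers, a probabilistic version of the length of a shortest linear combination. In one pass, the memory is the inverse square of a dual Sobolev distance between $P$ and $Q$ in this metric, and a single sketch achieves this for all pairs. In two passes, it is the inverse square of a weighted Hellinger distance, and $p$ passes gain at most a further factor of $p$. As a consequence we determine, for every even function $g$, how accurately its mean can be estimated in one pass with a given memory.

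## 1 Introduction

A basic task in data stream computation is to fit a model to the frequencies. Braverman, Chestnut, Woodruff, and Yang [4] classified nearly all functions $g$ for which $\sum_i g(|v_i|)$ can be approximated in small space, where $v$ is the frequency vector. Their first application takes the $v_i$ to be i.i.d. and $g$ to be a negative log-likelihood. It returns a model whose score is within a factor $1+\epsilon$ of the best.

This guarantee does not tell us the cost of finding the right model. For example, take the symmetric distributions on $\{-1,0,1\}$ with masses $1/2$ and $1/2+\delta$ at zero. Their expected scores differ by a factor $1+\Theta(\delta^2)$. A sketch of size $\epsilon^{-2}$ would therefore spend $\delta^{-4}$ bits, although storing $O(\delta^{-2})$ coordinates suffices. For other pairs, storing coordinates is exponentially worse than sketching. We ask:

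*Given $P$ and $Q$, how much memory and how many coordinates are needed to decide whether the frequencies were drawn from $P$ or from $Q$?*

If every coordinate arrives whole, a running sum of log-likelihood ratios is optimal. The difficulty is that the coordinates arrive in pieces. We answer the question for all symmetric $P$ and $Q$. As in [4], there is one law for a single pass and another for two or more.

To our knowledge only special cases were known. The ShortLinearCombination problem of [4] asks for one unusual frequency among frequencies from a fixed set. Andoni, Nguyen, Polyanskiy, and Wu [3] bound the dimension of linear sketches that detect a spike in a Gaussian vector. In distributed inference (see [10]), Hadar, Liu, Polyanskiy, and Shayevitz [8] determine the communication needed to estimate a binary or Gaussian correlation. Girish, Sinha, Tal, and Wu [7] give another proof of the binary lower bound, and Cung, Girish, and Telatar [16] compare binary linear sketches with truncation. Tune and Veitch [14] compute the Fisher information of particular sampling schemes for flow sizes. Testing with limited memory, as in [17], concerns samples that arrive whole. The sketches of Wang [15] and Pettie and Wang [13] cover many functions left open by [4], but their guarantee is again a worst-case multiplicative one.

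### 1.1 Applications

#### 1.1.1 Model Selection

Our one-pass sketch does not depend on the hypotheses. It can therefore select among a finite family of models chosen after the stream has ended, with nearly the best resolution that its size permits (Corollary 20).

#### 1.1.2 Sums on Random Data

For every even $g$, we find the best one-pass error for estimating the mean of $g$ near a given distribution (Corollary 21). The function may be nearly periodic and may change sign.

### 1.2 Problem Definition

A stream is a list of updates $(i,\delta)\in[n]\times\mathbb Z$, and $v_i$ is the sum of the updates to $i$. A *law* is a probability distribution on $\{-M,\dots,M\}$. It is *symmetric* if $x$ and $-x$ always have equal mass. We assume $n,M\ge2$ and write $L=\log_2(nM)$.

**Definition 1.** A *tester* for $(P,Q)$ is a streaming algorithm that, whether $v\sim P^n$ or $v\sim Q^n$, names the correct law with probability at least $2/3$. This must hold for every rule that turns $v$ into a stream with frequency vector $v$. The rule may be randomized but does not see the algorithm's coins.

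Space is the number of bits kept between updates, including random seeds. The laws are known, and we do not charge for computation. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants.

### 1.3 Organization

Section 2 states the two laws, and Section 3 gives the definitions and background. Section 4 contains the algorithms, the lower bounds, and examples. Section 5 treats estimation and the role of symmetry.

## 2 Our Results

Fix symmetric laws $P$ and $Q$, and let $R=(P+Q)/2$. Three quantities, defined in Section 3, govern the problem.

- The *length* $q(y)$ of an integer $y$ measures how visible it is. A shift by $y$ can be seen in a sum of about $q(y)^2$ samples from $R$.
- The *radius* $r(x)$ is the median length of $x-X$ for $X\sim R$.
- The seminorm $\|u\|_K$ is the root mean square slope of a function $u$ with respect to $q$.

A subscript $K$ means that lengths and radii are capped at $\sqrt K$. Put

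$$\Lambda_K=\max_{\|u\|_K\le1}\big(\mathbb E_Qu-\mathbb E_Pu\big),\qquad \Gamma_K^2=\sum_{x:R(x)>0}r_K(x)^2\,\frac{(P(x)-Q(x))^2}{R(x)}.$$

### Space Laws for Symmetric Distributions

In both theorems $1\le s\le n$ and $K=n/s$.

**Theorem 2 (1-pass Law).** *If $s\Lambda_K^2\ge CL^6$ and $s\ge CL^4$, then there is a 1-pass tester with $s$ bits. If $s\Lambda_K^2\le c/L^2$, then there is none.*

**Theorem 3 (2-pass Law).** *If $s\Gamma_K^2\ge CL^4$ and $s\ge CL^4$, then there is a 2-pass tester with $s$ bits. If $s\Gamma_K^2\le c/L^3$, then for no $p$ is there a $p$-pass tester with $s/p$ bits.*

Multiplying $n$ and $s$ by the same factor leaves $K$ unchanged. The theorems therefore determine the whole tradeoff between sample size and memory, up to a factor $L^{O(1)}$ in each. For instance, a $p$-pass tester with $s$ bits and $n$ coordinates can be replaced by a 2-pass tester with $O(L^7ps)$ bits and $O(L^7n)$ coordinates.

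At $s=n$, the quantity $\Gamma_1^2$ is within a constant factor of the squared Hellinger distance, and we recover the classical criterion for testing. The lower bounds use only one insertion and one deletion per coordinate, each of size at most $100nM$. They hold even if random bits are free.

## 3 Preliminaries

Let $\Omega$ be the support of $R$, and let $X,X'$ be independent samples from $R$. Write $\|t\|_{\mathbb T}$ for the distance from $t$ to the nearest integer. The variance of $\theta X$ modulo one is

$$V(\theta)=\min_{z\in\mathbb R}\mathbb E\|\theta X-z\|_{\mathbb T}^2 .$$

**Definition 4.** For $x,y\in\mathbb Z$, let

$$q(y)=\inf\{\lambda>0:\ \|\theta y\|_{\mathbb T}\le\lambda\sqrt{V(\theta)}\text{ for all }\theta\in\mathbb R\},$$

$$r(x)=\min\{\lambda\in[1,\infty]:\ \Pr[q(x-X)\le\lambda]>1/2\},$$

where $\inf\emptyset=\infty$. For $K\ge1$, let $q_K=\min(q,\sqrt K)$ and $r_K=\min(r,\sqrt K)$.

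The function $q$ is even and subadditive. Taking $\theta=1/(2y)$ shows that $q(y)\ge1$ for $y\ne0$. The function $r$ is even when $R$ is symmetric. Subadditivity, and the fact that two events of probability above $1/2$ intersect, give

$$r(x)\le r(y)+q(x-y),\qquad q(x-y)\le r(x)+r(y).\tag{1}$$

For example, if $0$ and $a$ both have constant mass, then $V(\theta)\gtrsim\|\theta a\|_{\mathbb T}^2$ and so $q(a)=O(1)$. Hence $q(y)$ is at most a constant times the $\ell_1$ length of any integer combination of such values that equals $y$. If $0$ and $1$ have constant mass and $\mathbb EX^2=O(1)$, then $V(\theta)\asymp\|\theta\|_{\mathbb T}^2$. In that case $q(y)\asymp|y|$ and $r(x)\asymp1+|x|$.

**Definition 5.** A *gradient* of $u:\Omega\to\mathbb R$ is a function $G\ge0$ such that

$$|u(x)-u(y)|\le q_K(x-y)\,\big(G(x)+G(y)\big)\qquad\text{for all }x,y\in\Omega.$$

We let $\|u\|_K$ be the minimum of $(\mathbb EG(X)^2)^{1/2}$ over all gradients.

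This is the Sobolev seminorm of Hajłasz [9] on the metric measure space $(\Omega,q_K,R)$. It is an averaged counterpart of predictability in [4]: $u$ may vary quickly only where $R$ has little mass.

**Lemma 6.** *If $q(y)>\lambda>0$, then some $\theta$ has $\|\theta y\|_{\mathbb T}\ge1/4$ and $V(\theta)\le1/(4\lambda^2)$.*

*Proof.* Choose $\theta_0$ with $t:=\|\theta_0y\|_{\mathbb T}>\lambda\sqrt{V(\theta_0)}$, and let $j=\lfloor1/(2t)\rfloor$. Then $\|j\theta_0y\|_{\mathbb T}=jt\in[1/4,1/2]$. Also $V(j\theta_0)\le j^2V(\theta_0)\le(jt/\lambda)^2$. ∎

### 3.1 Hellinger Distance, Communication, and CountSketch

We identify a distribution $p$ with the unit vector $\sqrt p$, write $\|\cdot\|$ for the Euclidean norm, and measure information in nats. We use four standard facts.

- **(F1)** If $X_1,\dots,X_k$ are independent given $J$, then $\sum_iI(X_i;Y\mid J)\le H(Y)$.
- **(F2)** If $p_x$ is the distribution of $Y$ given $X=x$, then $\mathbb E\|\sqrt{p_X}-\sqrt{p_{X'}}\|^2\le2I(X;Y)$. This follows from $\|\sqrt p-\sqrt{p'}\|^2\le\mathrm{KL}(p\,\|\,p')$, with $p'$ the distribution of $Y$.
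- **(F3)** The total variation distance between $p$ and $p'$ is at most $\|\sqrt p-\sqrt{p'}\|$. If $\sigma$ is a uniform sign and $Y\sim p_\sigma$, then $\mathbb E\big(\mathbb E[\sigma\mid Y]^2\big)\le\|\sqrt{p_+}-\sqrt{p_-}\|^2$.
- **(F4)** (Pythagorean lemma [5].) If $p_{ab}$ is the transcript distribution of a private-coin two-party protocol on inputs $a,b$, then $\|\sqrt{p_{ab}}-\sqrt{p_{a'b}}\|^2\le2\|\sqrt{p_{ab}}-\sqrt{p_{a'b'}}\|^2$.

A *pool* is a block of consecutive coordinates. Its *CountSketch* [6] has $\Theta(L)$ independent rows of $B=\Theta(L)$ counters, with large implied constants. Each row assigns pairwise independent buckets and, independently, pairwise independent signs $\xi_j$. It stores $\sum\xi_jv_j$ over each bucket. Counters can be kept modulo $4nM$, so the sketch takes $O(L^3)$ bits.

## 4 Space Laws for Symmetric Distributions

After an overview, we give the two algorithms and then the two lower bounds. Section 4.6 combines them.

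### 4.1 Our Techniques

**Algorithms.** With $s$ bits we can sketch about $s$ pools of size $k$. This shows us $sk$ coordinates, each with an error of length about $\sqrt k$. We use every scale $k\le n/s$, in the spirit of the layering of Indyk and Woodruff [12]. As in [13, 15], we read the counters through characters.

With two passes, we locate the coordinates of radius about $\sqrt k$ and then count them exactly. With one pass, we correct the bias at each scale using the next finer scale. This is the multilevel Monte Carlo method [18]. Coordinates that share counters have correlated errors, so we round all typical coordinates to one fixed value. An entropy argument shows that few coordinates remain.

**Lower bounds.** The laws are given, so we cannot choose a hard instance. Instead we differentiate the acceptance probability with respect to the law of the data. The derivative is a function $u$ on $\Omega$, and we show that every 1-pass algorithm with $s$ bits has $\|u\|_K=O(\sqrt s)$ at the law $R$.

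To do so, we write the given law as a mixture of noise, which hides information, and probes, which compare two values of $u$. Poincaré inequalities were used for sketching lower bounds in [1, 2]. Composing a Gap-Hamming problem with hidden coordinates is an idea of Woodruff and Zhang [19].

### 4.2 Two Pass Algorithm

We first show that large radii are rare, whatever $R$ is. The argument resembles the entropic proof of Chang's inequality [20].

**Lemma 7.** *For $\lambda\ge1$, we have $\Pr[r(X)>\lambda]\le C\log(2\lambda M)/\lambda^2$.*

*Proof.* We may assume $\lambda\ge8$. Let $k=\lfloor\lambda^2/64\rfloor$, and let $X_1,\dots,X_k$ be independent samples from $R$. Put $Z=X_2+\dots+X_k$, and let $p_x$ be the distribution of $x+Z$. The sum $X_1+Z$ takes at most $2kM+1$ values, so (F1) and (F2) give

$$\mathbb E\|\sqrt{p_X}-\sqrt{p_{X'}}\|^2\le2\ln(2kM+1)/k.$$

Suppose that $q(x-x')>8\sqrt k$. Lemma 6 gives $\theta$ with $\|\theta(x-x')\|_{\mathbb T}\ge1/4$ and $V(\theta)\le1/(256k)$. Modulo one, $\theta Z$ equals a sum of independent real variables of total variance at most $1/256$. By Chebyshev's inequality, it lies in a fixed open arc of radius $1/8$ with probability at least $3/4$. The translates of this arc by $\theta x$ and $\theta x'$ are disjoint. Hence $\|\sqrt{p_x}-\sqrt{p_{x'}}\|\ge1/2$ by (F3).

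It follows that $\Pr[q(X-X')>\lambda]\le8\ln(2kM+1)/k$. Finally, $r(x)>\lambda$ implies $\Pr[q(x-X')>\lambda]\ge1/2$. ∎

**Lemma 8.** *From $R$ and the CountSketch of a pool of size $k$, one can compute sets $\mathcal C_i\subseteq\Omega$, one for each coordinate of the pool, with the following properties.*

1. *All $z,z'\in\mathcal C_i$ satisfy $q(z-z')\le\sqrt k/2$.*
2. *If the coordinates are i.i.d. from a law $\mu\le2R$, then with probability at least $1-1/(100n)$ we have $v_i\in\mathcal C_i$ for all $i$.*

We say that the sketch *succeeds* when the event in part 2 occurs. Both $P$ and $Q$ are at most $2R$.

*Proof.* For each $y$ with $|y|\le2M$ and $q(y)>\sqrt k/2$, Lemma 6 gives $\theta_y$ with $\|\theta_yy\|_{\mathbb T}\ge1/4$ and $V(\theta_y)\le1/k$. Let $z_y$ attain the minimum in $V(\theta_y)$. Let $t_j\in[-1/2,1/2]$ represent $\theta_yv_j-z_y$ modulo one.

In a given row, let $Y$ be the counter containing $i$, and let $\Xi$ be the sum of the signs in that bucket. The row's estimate of $\theta_yv_i$ is

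$$z_y+\xi_i(\theta_yY-z_y\Xi)\equiv\theta_yv_i+\xi_i\sum_{j\ne i\text{ in the bucket}}\xi_jt_j\pmod 1.$$

Put $z\in\Omega$ in $\mathcal C_i$ if, for every such $y$, more than half of the estimates are at distance less than $1/8$ from $\theta_yz$. Suppose that $z,z'\in\mathcal C_i$ violate part 1, and take $y=z-z'$. Some estimate is then close to both $\theta_yz$ and $\theta_yz'$, which contradicts $\|\theta_yy\|_{\mathbb T}\ge1/4$.

For part 2, we have $\mathbb E\sum_jt_j^2\le2$ and $t_j^2\le1/4$, so $\mathbb E\exp(\sum_jt_j^2)\le e^4$. Thus, with probability at least $1-1/(200n)$, we have $\sum_jt_j^2=O(L)$ for all $y$. Fix such data. The error of a row has second moment at most $\sum_jt_j^2/B$, so its magnitude is below $1/8$ with probability at least $9/10$. A Chernoff bound and a union bound over $i$ and $y$ finish the proof. ∎

In both algorithms $m=\lfloor s/(C_0L^4)\rfloor$ for a large constant $C_0$. Define

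$$u(x)=\frac{r_K(x)^2\,(Q(x)-P(x))}{R(x)},\qquad\Omega_k=\{x\in\Omega:k\le r_K(x)^2<2k\}.$$

**Algorithm 1.**

1. *First pass.* For each power of two $k$ with $1\le k\le K$, sketch $m$ pools of size $k$. All pools are disjoint.
2. Mark a coordinate $i$ in a pool of size $k$ if $\mathcal C_i$ meets $\Omega_k$. Abort if more than $C_1mL^2$ coordinates are marked, where $C_1$ is a large constant.
3. *Second pass.* Count the marked coordinates exactly.
4. Compute $Y=\sum_k\frac1{mk}\sum_iu(v_i)\mathbf 1[v_i\in\Omega_k]$, where $i$ ranges over the marked coordinates in pools of size $k$. Answer $Q$ if $Y>\mathbb E_Ru$, and $P$ otherwise.

**Theorem 9.** *If $s\Gamma_K^2\ge CL^4$ and $s\ge CL^4$, then Algorithm 1 uses at most $s$ bits and is correct with probability at least $9/10$.*

*Proof.* The algorithm uses at most $2mK\le n$ coordinates and $O(mL^4)$ bits. Let $\mu\in\{P,Q\}$ be the true law. All sketches succeed with probability at least $0.99$.

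On that event, every coordinate with value in $\Omega_k$ in a pool of size $k$ is marked. By (1), every marked coordinate in such a pool has $r(v_i)\ge\sqrt k/2$. Lemma 7 shows that a pool contains $O(L)$ coordinates with this property in expectation. By Markov's inequality, aborting adds at most $0.01$ to the failure probability.

Outside these events, $Y$ equals the same sum taken over all coordinates of the pools. That sum has mean $\mathbb E_\mu u$ and variance at most

$$\sum_k\frac{2\,\mathbb E_R[u^2\mathbf 1_{\Omega_k}]}{mk}\le\frac4m\,\mathbb E_R\frac{u^2}{r_K^2}=\frac{4\Gamma_K^2}m.$$

Since $\mathbb E_Qu-\mathbb E_Pu=\Gamma_K^2$, Chebyshev's inequality bounds the remaining error by $16/(m\Gamma_K^2)\le0.01$. ∎

### 4.3 One Pass Algorithm

Now let $u$ be any function having a gradient $G$ with $\mathbb E_RG^2\le1$. Let the data be i.i.d. from a law $\mu\le2R$.

For a pool of size $k\ge2$, let $z^*$ minimize $G$ on $\{z\in\Omega:r(z)\le2\sqrt k\}$, if this set is nonempty. We make a guess $z_i$ for each coordinate.

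- If $\mathcal C_i$ contains a point of radius at most $\sqrt k$, put $z_i=z^*$.
- Otherwise, let $z_i$ minimize $G$ on $\mathcal C_i$. If $\mathcal C_i$ is empty, choose any point of $\Omega$.

The *score* of the pool is $F=\sum_iu(z_i)$. A pool of size one is stored exactly and has score $u(v_i)$.

**Lemma 10.** *There is a random variable $W$, determined by the pool and its sketch, such that $\operatorname{Var}W=O(k^2L)$ and $F=\sum_iu(v_i)+W$ whenever the sketch succeeds.*

*Proof.* For $k=1$ take $W=0$. For $k\ge2$, (1) and the choice of $z^*$ give

$$|u(z^*)-u(x)|\le8\sqrt k\,G(x)\qquad\text{whenever }r(x)\le2\sqrt k.\tag{2}$$

Suppose that the sketch succeeds. In the first case of the guessing rule, $r(v_i)\le2\sqrt k$, so (2) applies. In the second case, $q(z_i-v_i)\le\sqrt k/2$ and $G(z_i)\le G(v_i)$. Either way $|u(z_i)-u(v_i)|\le8\sqrt k\,G(v_i)$. Moreover, $z_i=z^*$ whenever $r(v_i)\le\sqrt k$. We can therefore take $W=W_1+W_2$, where

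$$W_1=\sum_{i:\,r(v_i)\le\sqrt k}\big(u(z^*)-u(v_i)\big),\qquad W_2=\mathbf 1_{\text{success}}\sum_{i:\,r(v_i)>\sqrt k}\big(u(z_i)-u(v_i)\big).$$

The variable $W_1$ is a sum of $k$ independent terms, so (2) gives $\operatorname{Var}W_1=O(k^2)$. For $W_2$, independence of the $v_i$ and the Cauchy–Schwarz inequality give

$$\mathbb EW_2^2\le64k\,\mathbb E\Big(\sum_iG(v_i)\mathbf 1[r(v_i)>\sqrt k]\Big)^2\le64k\Big(k+k^2\Pr_\mu[r>\sqrt k]\Big)\mathbb E_\mu G^2 .$$

By Lemma 7 this is $O(k^2L)$. ∎

Let $K_0$ be the largest power of two not exceeding $K$. In the next algorithm the pools are disjoint and all sketches have independent seeds.

**Algorithm 2.**

1. For each power of two $k$ with $2\le k\le K_0$, take $m$ pools of size $k$. Sketch each pool and each of its two halves. Let $Y_k$ be the average over these pools of $(F_{\text{left}}+F_{\text{right}}-F_{\text{whole}})/k$.
2. Sketch $m$ further pools of size $K_0$. Let $Y_{\text{top}}$ be the average of $F/K_0$ over them.
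3. Return $Y_{\text{top}}+\sum_kY_k$.

**Theorem 11.** *Let $CL^4\le s\le n$. Algorithm 2 keeps a linear sketch of at most $s$ bits whose construction depends only on $n$, $M$, and $s$. For every $R$, $u$, and $\mu\le2R$, it estimates $\mathbb E_\mu u$ to within $O(L^3\|u\|_K/\sqrt s)$ with probability at least $9/10$.*

*Proof.* The algorithm uses at most $3mK\le n$ coordinates and $O(mL^4)$ bits. Constant functions are trivial, so scale $u$ to have $\|u\|_K=1$. All sketches succeed with probability at least $0.97$. It therefore suffices to analyze the output with every score replaced by $\sum_iu(v_i)+W$.

Let $kf_k$ be the expectation of this modified score for a pool of size $k$. Then $\mathbb EY_k=f_{k/2}-f_k$ and $\mathbb EY_{\text{top}}=f_{K_0}$. The output thus has mean $f_1=\mathbb E_\mu u$.

The sums $\sum_iu(v_i)$ cancel in $Y_k$, so $\operatorname{Var}Y_k=O(L/m)$. Since $q_K\le\sqrt K$, we have $\operatorname{Var}_\mu u\le2K\,\mathbb E_\mu G^2\le4K$. Hence $\operatorname{Var}Y_{\text{top}}=O(L/m)$ as well. There are at most $L$ independent terms, so the total variance is $O(L^2/m)=O(L^6/s)$. Apply Chebyshev's inequality. ∎

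### 4.4 One Pass Lower Bound

The setup through Lemma 15 applies to any number of passes.

**The protocol.** Let $N=100nM$. Bob receives a uniform $b\in\mathbb Z_N^n$, and Alice receives $a=b+v\bmod N$. Using representatives in $\{0,\dots,N-1\}$, Alice inserts $a$ and Bob deletes $b$. The resulting frequency vector is $v$ with probability at least $0.99$.

The players run a tester by exchanging its memory. Let $T=1$ if it answers $Q$, and $T=0$ otherwise. Put

$$\mu_t=(1-t)P+tQ,\qquad A(t)=\mathbb E_{v\sim\mu_t^n}T,\qquad\kappa=2\min(t,1-t).$$

We fix the tester's coins so that $A(1)-A(0)\ge0.3$. For $0<t<1$, we have $\mu_t\ge\kappa R$. Define the *influence function*

$$u_t(x)=\sum_{i=1}^n\mathbb E\big[\,T\ \big|\ |v_i|=|x|\,\big].$$

Differentiating the product measure and using symmetry gives

$$A'(t)=\mathbb E_Qu_t-\mathbb E_Pu_t.\tag{3}$$

**Lemma 12.** *If $|A'(t)|\le\lambda/\kappa$ for all $t\in(0,1)$, then $\lambda\ge0.2/\ln(10n)$.*

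*Proof.* Let $t_0=1/(20n)$. By coupling, $A$ changes by at most $0.05$ on each of $[0,t_0]$ and $[1-t_0,1]$. The integral of $1/\kappa$ over the remaining interval is $\ln(10n)$. ∎

**Noise and probes.** Fix $t$ and write $u=u_t$. A *pairing* is a nonnegative measure $\nu$ on $\Omega^2$ whose two marginals are at most $R$. Given a pairing, we generate the inputs as follows. Independently, each coordinate receives a uniform mask $e_i\in\mathbb Z_N$, a sample $X_i\sim R$, uniform signs $\sigma_i,\eta_i$, and one of the following roles.

- *Alice's noise*, with probability $\kappa/4$. Here $(a_i,b_i)=(e_i+X_i,\ e_i)$.
- *Bob's noise*, with probability $\kappa/4$. Here $(a_i,b_i)=(e_i,\ e_i-X_i)$.
- An *$(x,x')$-probe*, with probability $\kappa\nu(x,x')/2$. Here
$$a_i=\begin{cases}e_i&\sigma_i=1\\e_i+x'-x&\sigma_i=-1,\end{cases}\qquad b_i=\begin{cases}e_i-x&\eta_i=1\\e_i+x'&\eta_i=-1.\end{cases}$$
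- *Fixed at $z$*. Here $(a_i,b_i)=(e_i+z,\ e_i)$.

In a probe, $v_i$ is uniform on $\{x,-x\}$ given $\sigma_i\eta_i=1$, and uniform on $\{x',-x'\}$ given $\sigma_i\eta_i=-1$. Since $R$ is symmetric, the first three kinds of role give each value $z$ mass at most $\kappa R(z)\le\mu_t(z)$. We give the role "fixed at $z$" the rest of $\mu_t(z)$. Then $(a,b)$ has exactly its distribution under $\mu_t$.

Let $J$ consist of the roles and masks, and let $J^+=(J,\sigma,\eta)$. Given $J$, Alice's input is determined by $\sigma$ and her noise, and Bob's by $\eta$ and his noise. These two collections of variables are independent.

For one pass, let $\tau$ be Alice's message. For several passes, let $\tau$ be the whole transcript, including $T$. Under the space bounds of Theorems 2 and 3, $\tau$ has at most $2s$ bits.

For $a,b\in\mathbb Z_N$, let $\Phi_i(a,b)$ be the square root of the distribution of $(\tau,J^+_{-i})$ when the $i$th inputs are set to $a$ and $b$. With $e$ uniform in $\mathbb Z_N$, put

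$$D_i=\mathbb E\|\Phi_i(e+X,e)-\Phi_i(e+X',e)\|^2+\mathbb E\|\Phi_i(e,e-X)-\Phi_i(e,e-X')\|^2 .$$

**Lemma 13.** $\sum_iD_i\le16s/\kappa$.

*Proof.* By independence, $I(X_i;\tau\mid J^+)=I(X_i;\tau,J^+_{-i}\mid J^+_i)$. Applying (F2) in the two noise roles shows that this is at least $\kappa D_i/8$. Sum over $i$ and use (F1). ∎

Given weights $w:\Omega^2\to\mathbb R$, let $w_i=w(x,x')$ if $i$ is an $(x,x')$-probe, and $w_i=0$ otherwise. Put $S=\sum_iw_i\sigma_i\eta_i$.

**Lemma 14.** *Suppose that random variables $\delta_i\ge0$ satisfy $(\mathbb E\,TS)^2\le\mathbb E\sum_iw_i^2\delta_i$ for all $w$. Suppose also that a positive function $\Delta$ satisfies*

$$\sum_i\mathbb E[\delta_i\mid i\text{ is an }(x,x')\text{-probe}]\le\Delta(x,x')$$

*for all $x\ne x'$ with $\nu(x,x')>0$. Then*

$$Z:=\sum_{x\ne x'}\nu(x,x')\frac{(u(x)-u(x'))^2}{\Delta(x,x')}\le\frac8\kappa.$$

*Proof.* Given the role and signs of a probe $i$, the input $b_i$ is uniform and the other coordinates keep their distribution. Hence

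$$\mathbb E\,TS=\frac\kappa4\sum_{x,x'}\nu(x,x')\,w(x,x')\,\big(u(x)-u(x')\big).$$

Choose $w(x,x')=(u(x)-u(x'))/\Delta(x,x')$ off the diagonal, and zero on it. The hypotheses give $(\kappa Z/4)^2\le\kappa Z/2$. ∎

We will build $\delta_i$ from

$$\alpha_i=\mathbb E[\sigma_i\mid\tau,J,\sigma_{-i},\eta]^2,\qquad\beta_i=\mathbb E[\eta_i\mid\tau,J,\sigma,\eta_{-i}]^2.$$

Fix the role, the mask, and $\eta_i$ of a probe. Let $(a,b)$ and $(a',b)$ be the inputs for the two values of $\sigma_i$. By (F3),

$$\mathbb E[\alpha_i\mid J_i,\eta_i]\le\|\Phi_i(a,b)-\Phi_i(a',b)\|^2.\tag{4}$$

The same bound holds for $\beta_i$ with the players exchanged. The next lemma connects these distances to $q$.

**Lemma 15.** *If $\Psi$ maps $\mathbb Z_N$ to a Euclidean space and $q(y)<\infty$, then*

$$\mathbb E\|\Psi(e+y)-\Psi(e)\|^2\le3q(y)^2\,\mathbb E\|\Psi(e+X)-\Psi(e+X')\|^2.$$

*Proof.* By Parseval's identity, it suffices to treat a character $\Psi(e)=\exp(2\pi\mathrm i\theta e)$. The left side is then at most $4\pi^2\|\theta y\|_{\mathbb T}^2\le4\pi^2q(y)^2V(\theta)$. The expectation on the right is at least $16\,\mathbb E\|\theta X-\theta X'\|_{\mathbb T}^2\ge16V(\theta)$. ∎

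**Theorem 16.** *For a 1-pass algorithm with $s$ bits, $\|u_t\|_K\le20\sqrt s/\kappa$.*

*Proof.* Fix a pairing. The output $T$ is determined by $\tau$, $J$, and Bob's variables. The conditional expectation of $S$ given these is $\sum_iw_i\eta_i\mathbb E[\sigma_i\mid\tau,J]$. The signs $\eta_i$ are independent of $(\tau,J)$, so the Cauchy–Schwarz and Jensen inequalities give

$$(\mathbb E\,TS)^2\le\mathbb E\sum_iw_i^2\,\mathbb E[\sigma_i\mid\tau,J]^2\le\mathbb E\sum_iw_i^2\alpha_i.$$

In one pass, $\Phi_i(a,b)$ does not depend on $b$. By (4) and Lemma 15, the mean of $\alpha_i$ in an $(x,x')$-probe is at most $3q(x-x')^2D_i$ when this length is finite. It is always at most one. By Lemma 13 and $n=sK$, we may apply Lemma 14 with $\Delta=48s\,q_K(x-x')^2/\kappa$. Thus every pairing satisfies

$$\sum_{x\ne x'}\nu(x,x')\frac{(u(x)-u(x'))^2}{q_K(x-x')^2}\le\frac{384s}{\kappa^2}.$$

The function $u$ does not depend on $\nu$, so maximizing the left side over pairings is a linear program. Its dual gives $h_1,h_2\ge0$ with $\mathbb E_R(h_1+h_2)\le384s/\kappa^2$ and

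$$(u(x)-u(x'))^2\le q_K(x-x')^2\big(h_1(x)+h_2(x')\big)\qquad\text{for all }x,x'\in\Omega.$$

Therefore $\sqrt{h_1+h_2}$ is a gradient of $u$. ∎

### 4.5 Multi-Pass Lower Bound

With interaction, Bob's signs are no longer independent of $\tau$, and $\Phi_i$ depends on both inputs. The next two lemmas deal with these difficulties in turn. The first is a weighted relative of the Gap-Hamming inequalities in [7, 8], and we prove it directly.

**Lemma 17.** $(\mathbb E\,TS)^2\le\mathbb E\sum_iw_i^2(\alpha_i+\beta_i)$.

*Proof.* Condition on $(\tau,J)$. By the rectangle property, $\sigma$ and $\eta$ remain independent. In this conditional distribution, put

$$\tilde\sigma_i=\sigma_i-\mathbb E[\sigma_i\mid\sigma_{<i}],\qquad\tilde\eta_i=\eta_i-\mathbb E[\eta_i\mid\eta_{>i}],\qquad c_i=\mathbb E\tilde\sigma_i^2,\qquad d_i=\mathbb E\tilde\eta_i^2.$$

Note that the two orders are opposite. The products $\tilde\sigma_i\tilde\eta_i$ have mean zero, are mutually orthogonal, and have second moments $c_id_i$. Also $\mathbb E\sigma_j\tilde\sigma_i=0$ for $j<i$, and $\mathbb E\eta_j\tilde\eta_i=0$ for $j>i$. Hence $\mathbb E[S\tilde\sigma_i\tilde\eta_i]=w_ic_id_i$. Bessel's inequality gives

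$$\operatorname{Var}(S\mid\tau,J)\ge\sum_iw_i^2c_id_i.$$

Now remove the conditioning. The output $T$ is determined by $\tau$, and $\mathbb ES^2=\mathbb E\sum_iw_i^2$. Therefore

$$(\mathbb E\,TS)^2\le\mathbb ES^2-\mathbb E\operatorname{Var}(S\mid\tau,J)\le\mathbb E\sum_iw_i^2\big((1-c_i)+(1-d_i)\big).$$

By Jensen's inequality, $1-c_i\le\mathbb E[\alpha_i\mid\tau,J]$ and $1-d_i\le\mathbb E[\beta_i\mid\tau,J]$. ∎

**Lemma 18.** *Let $\Psi_i(b)=\mathbb E_X\Phi_i(b+X,b)$ and $\Psi_i'(a)=\mathbb E_X\Phi_i(a,a-X)$. If $r(x)<\infty$, then both*

$$\mathbb E\|\Phi_i(e+x,e)-\Psi_i(e)\|^2\qquad\text{and}\qquad\mathbb E\|\Phi_i(e,e-x)-\Psi_i'(e)\|^2$$

*are at most $64\,r(x)^2D_i$.*

*Proof.* We drop the index $i$ and prove the first bound. The second follows by exchanging the players. By the definition of $D$ and a shift of $e$,

$$\mathbb E\|\Phi(e+X,e)-\Psi(e)\|^2+\mathbb E\|\Phi(e+X,e)-\Psi'(e+X)\|^2=D/2.\tag{5}$$

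It follows that $\mathbb E\|\Psi(e-X)-\Psi'(e)\|^2\le D$, and so $\mathbb E\|\Psi(e-X)-\Psi(e-X')\|^2\le2D$. Since $R$ is symmetric, Lemma 15 yields

$$\mathbb E\|\Psi(e+y)-\Psi(e)\|^2\le6q(y)^2D.$$

By (5) and Markov's inequality, the values $x'$ with $\mathbb E\|\Phi(e+x',e)-\Psi(e)\|^2\le D$ have mass at least $1/2$. One of them therefore has $q(x-x')\le r(x)$. Fix it and put $y=x-x'$.

Passing through $\Psi(e)$ and $\Psi(e+y)$, the root mean square distance from $\Phi(e+x',e)$ to $\Phi(e+x,e+y)$ is at most $(2+\sqrt6\,r(x))\sqrt D$.

Given $J^+_{-i}$, the players can generate their other inputs with private coins. We may thus apply (F4) and average over $J^+_{-i}$, obtaining

$$\|\Phi(e+x',e)-\Phi(e+x,e)\|\le\sqrt2\,\|\Phi(e+x',e)-\Phi(e+x,e+y)\|.$$

The root mean square distance from $\Phi(e+x,e)$ to $\Psi(e)$ is consequently at most $(1+2\sqrt2+\sqrt{12}\,r(x))\sqrt D$. Since $r(x)\ge1$, this is at most $8r(x)\sqrt D$. ∎

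**Theorem 19.** *For a $p$-pass algorithm with $s/p$ bits and each $t\in(0,1)$, there is $x_0\in\Omega$ such that*

$$\mathbb E\,\frac{(u_t(X)-u_t(x_0))^2}{r_K(X)^2}\le\frac{CLs}{\kappa^2}.$$

*Proof.* Consider an $(x,x')$-probe with $r(x),r(x')\le\sqrt K$. The two inputs in (4) share a uniform $b$. One has $a-b=\pm x$, and the other has $a'-b=\pm x'$. Comparing both with $\Psi_i(b)$, Lemma 18 bounds the mean of $\alpha_i$ by $128(r(x)^2+r(x')^2)D_i$. The same argument with $\Psi_i'$ bounds $\beta_i$. If either radius exceeds $\sqrt K$, we use $\alpha_i+\beta_i\le2$ and $n=sK$ instead.

By Lemmas 13 and 17, we can now apply Lemma 14 with $\delta_i=\alpha_i+\beta_i$ and

$$\Delta(x,x')=Cs\big(r_K(x)^2+r_K(x')^2\big)/\kappa.$$

For the pairing $\nu=R\otimes R$, this gives

$$\mathbb E\,\frac{(u(X)-u(X'))^2}{r_K(X)^2+r_K(X')^2}=O(s/\kappa^2).$$

By Lemma 7, $r(X')^2=O(L)$ with probability at least $1/2$. We can fix such a value $X'=x_0$ while at most doubling the expectation. Since $r_K\ge1$, the denominator is then $O(L)\,r_K(X)^2$. ∎

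### 4.6 Proofs of the Space Laws

*Proof of Theorem 2.* For the algorithm, apply Theorem 11 to a function $u$ attaining $\Lambda_K$. When $s\Lambda_K^2\ge CL^6$, the error is less than $\Lambda_K/2$. Comparing the estimate with $\mathbb E_Ru$ then identifies the law.

Conversely, given a tester, (3) and Theorem 16 show that $|A'(t)|\le20\sqrt s\,\Lambda_K/\kappa$. Lemma 12 gives $s\Lambda_K^2>c/L^2$. ∎

*Proof of Theorem 3.* The algorithm is Theorem 9. Conversely, subtract the constant $u_t(x_0)$ from $u_t$ in (3). The Cauchy–Schwarz inequality and Theorem 19 give $|A'(t)|\le\sqrt{CLs}\,\Gamma_K/\kappa$. Lemma 12 gives $s\Gamma_K^2>c/L^3$. ∎

We give three examples. A tilde hides powers of $L$.

**An exponential gap between one and two passes.** Let $y\ge2$, $1\le h\le y$, and $\gamma\le y^{-2}$. Both laws are uniform on $\{-1,0,1\}$ with probability $1-\gamma$. Otherwise $P$ is uniform on $\{\pm y\}$ and $Q$ is uniform on $\{\pm(y+h)\}$. Here $q(x)\asymp|x|$, and

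$$\Lambda_K^2\asymp\gamma\min(h^2,K),\qquad\Gamma_K^2\asymp\gamma\min(y^2,K).$$

For the upper bound on $\Lambda_K$, a gradient of unit norm is $O(\gamma^{-1/2})$ at the four outliers. For the lower bound, the indicator $u$ of $\{\pm(y+h)\}$ has gradient $Cu/\min(h,\sqrt K)$.

So once $n\ge CL^6/\gamma$, one pass takes $\tilde\Theta(1/(\gamma h^2))$ bits and two passes take $\tilde\Theta(1/(\gamma y^2))$. For $h=1$ and $\gamma=y^{-2}$, two passes need only polylogarithmic space, while one pass is essentially no better than storing $1/\gamma$ coordinates.

**Detecting the cutoff of a power law.** Fix $\alpha>2$ and let $P(x)\propto(1+|x|)^{-1-\alpha}$. Let $Q$ be $P$ conditioned on $|x|<y$, where $2\le y\le M/2$. Testing takes $\Theta(y^\alpha)$ coordinates.

Again $q(x)\asymp|x|$, so $\Gamma_K^2=O(y^{2-\alpha})$. For $K\ge y^2$, the function $u(x)=(\min(|x|,2y)-y)_+$ has gradient $C\,\mathbf 1[|x|\ge y]$, which gives $\Lambda_K^2\gtrsim y^{2-\alpha}$. Once $n$ exceeds a suitable multiple of $L^6y^\alpha$, the memory is $\tilde\Theta(y^{\alpha-2})$ for any constant number of passes.

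**ShortLinearCombination on random data.** Let $P$ be uniform on $\{0,\pm a_1,\dots,\pm a_j\}$, with $j$ fixed. Let $Q$ mix in mass $\gamma\le1/4$ at $\pm d$, where $d=\sum_l\lambda_la_l$ lies outside this set and the $\lambda_l$ are integers. Put $\ell=\sum_l|\lambda_l|$.

Then $r=O(1)$ on the support of $P$ and $r(d)=O(\ell)$, so $\Gamma_K^2=O(\gamma\ell^2)$. Thus $p$ passes need $\tilde\Omega(1/(p\gamma\ell^2))$ bits. At $\gamma\asymp1/n$ this recovers, up to logarithms, the $n/\ell^2$ bound of [4].

## 5 Estimation and the Role of Symmetry

Let $CL^4\le s\le n$ and $K=n/s$. Call two symmetric laws *separated* if they satisfy the sufficient condition of Theorem 2. By that theorem, a pair whose $\Lambda_K$ falls short of this threshold by a factor $CL^4$ has no 1-pass tester with $s$ bits.

**Corollary 20.** *Let $\mathcal P$ be a finite family of at least two symmetric laws that contains the true law. From one sketch of $O(s\log|\mathcal P|)$ bits on $O(n\log|\mathcal P|)$ coordinates, one can find, with probability at least $2/3$, a member of $\mathcal P$ that is not separated from the true law. The sketch depends on $\mathcal P$ only through its size.*

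*Proof.* Run Algorithm 2 on $O(\log|\mathcal P|)$ disjoint blocks of $n$ coordinates. Decide each separated pair by majority vote. With probability at least $2/3$, the true law wins all of its contests. Return any law that wins all of its contests. ∎

For a symmetric law $R$ and a function $g$ on its support, define

$$\mathcal E(g)=\min_u\Big(\frac{\|u\|_K}{\sqrt s}+\mathbb E_R|g-u|\Big).$$

**Corollary 21.** *Let $g$ be even. Consider 1-pass algorithms with $s$ bits that estimate $\mathbb E_\mu g$, with success probability at least $2/3$, for every symmetric law $\mu\le2R$. The best additive error lies between $c\,\mathcal E(g)/L$ and $CL^3\mathcal E(g)$.*

*Proof.* For the upper bound, apply Theorem 11 to the minimizing $u$, and use $|\mathbb E_\mu(g-u)|\le2\,\mathbb E_R|g-u|$.

For the lower bound, note that $\mathcal E$ is a seminorm invariant under reflection. The Hahn–Banach theorem, followed by symmetrization, gives a symmetric signed measure $\varphi$ with $\varphi(g)=\mathcal E(g)$ and $|\varphi(f)|\le\mathcal E(f)$ for all $f$. In particular, $\varphi$ has total mass zero, $|\varphi(\{x\})|\le R(x)$, and $|\varphi(f)|\le\|f\|_K/\sqrt s$.

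Let $\lambda=c/L$, and put $P=R-\lambda\varphi$ and $Q=R+\lambda\varphi$. These are symmetric laws with average $R$, and $s\Lambda_K^2\le4\lambda^2$. By Theorem 2 they have no 1-pass tester with $s$ bits. Their means of $g$ differ by $2\lambda\mathcal E(g)$, so an error below $\lambda\mathcal E(g)$ is impossible. ∎

Symmetry corresponds to the convention of [4] that only $|v_i|$ matters. Suppose that the magnitudes are i.i.d. from arbitrary laws on $\{0,\dots,M\}$ and the adversary chooses the signs. The lower bounds apply to the symmetrized laws, because the adversary may choose random signs. The algorithms apply after multiplying the coordinates by random signs of their own. Generating these with Nisan's generator, as in [11], costs a factor $O(\log n)$ in space.

For asymmetric laws with meaningful signs, our algorithms remain valid, since their analysis never uses symmetry. The lower bounds can fail. Two laws on $\{0,1\}$ with means $1/2$ and $1/2+\delta$ have $\Gamma_K\asymp\delta$, yet one counter holding $\sum_iv_i$ separates them when $n\gg\delta^{-2}$. We do not determine the complexity of asymmetric pairs. A law for them would have to account for such linear statistics.

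## References

[1] A. Andoni, T. S. Jayram, and M. Pătraşcu. Lower bounds for edit distance and product metrics via Poincaré-type inequalities. SODA 2010.

[2] A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. STOC 2015.

[3] A. Andoni, H. L. Nguyen, Y. Polyanskiy, and Y. Wu. Tight lower bound for linear sketches of moments. ICALP 2013.

[4] V. Braverman, S. R. Chestnut, D. P. Woodruff, and L. F. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. PODS 2016. arXiv:1601.07473.

[5] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.

[6] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.

[7] U. Girish, M. Sinha, A. Tal, and K. Wu. Fourier growth of communication protocols for XOR functions. FOCS 2023. arXiv:2307.13926.

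[8] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. STOC 2019. arXiv:1901.09100.

[9] P. Hajłasz. Sobolev spaces on an arbitrary metric space. Potential Analysis, 1996.

[10] T. S. Han and S. Amari. Statistical inference under multiterminal data compression. IEEE Transactions on Information Theory, 1998.

[11] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. JACM, 2006.

[12] P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.

[13] S. Pettie and D. Wang. A unified construction of streaming sketches via the Lévy–Khintchine representation theorem. arXiv:2410.17426.

[14] P. Tune and D. Veitch. Fisher information in flow size distribution. arXiv:1106.3809.

[15] D. Wang. Harmonic decomposition in data sketches. arXiv:2403.15366.

[16] R. D. H. Cung, A. Girish, and E. Telatar. On the optimality of truncation among binary linear sketches. arXiv:2611.03979.

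[17] I. Diakonikolas, T. Gouleakis, D. M. Kane, and S. Rao. Communication and memory efficient testing of discrete distributions. COLT 2019.

[18] M. B. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.

[19] D. P. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. STOC 2012.

[20] R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. SIAM Journal on Discrete Mathematics, 2014.
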